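# Polylogarithmically many score evaluations can suffice even without smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) showed that a discretized DDPM needs only $\widetilde O(L\sqrt d/\varepsilon)$ score evaluations when the score estimate is $L$-Lipschitz. We remove the Lipschitz assumption and the power of $d$ together. For any target with a finite second moment and any $L^2$-accurate estimate, our sampler uses $\widetilde O(1/h)$ evaluations. Its additional error is governed by the critical windows of relative width below $h$ in the reverse process. In particular, let $\Lambda_p$ be the space-time $L^p$ norm of the top eigenvalue of the normalized posterior covariance. For every $p>1$, Hellinger error $\widetilde O(\varepsilon)$ is reached with $\widetilde O(1+(\Lambda_p^p/\varepsilon^2)^{1/(p-1)})$ evaluations of $\varepsilon$-accurate scores. The dimension enters only through logarithms. The exponent of $\Lambda_p$ is optimal, and no such result holds for $p=1$. The main tool is that the probability flow of any measure with a Poincaré inequality is nearly polynomial in time at low signal-to-noise ratio.

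## 1 Introduction

A diffusion model generates a sample by repeatedly evaluating a learned score, and these evaluations dominate its cost. With $L^2$-accurate scores, $\widetilde O(d)$ evaluations suffice for every distribution on $\mathbb R^d$ with a finite second moment (Benton et al., 2024; Chen et al., 2026a). Zhang et al. (2025) reached $\widetilde O(\sqrt d/\varepsilon)$ with a randomized midpoint DDPM, assuming a globally Lipschitz estimate. They asked whether that assumption can be relaxed or dropped.

The worst case has since been settled. With score error $\varepsilon_{\rm sc}$ and sampling error $\varepsilon$, the complexity is $\widetilde\Theta(\sqrt d+d\varepsilon_{\rm sc}^2/\varepsilon^2)$ (Xun and Price, 2026; Chen et al., 2026b; Wang and Zhang, 2026). This is linear in $d$ in the regime $\varepsilon\approx\varepsilon_{\rm sc}$ of Zhang et al. The hard targets are random codes, whose reverse process commits to a codeword within a very short time. Such an episode is called a *critical window* (Li and Chen, 2024). Yet the general upper bounds retain a power of the dimension even for targets with no such behavior. This raises a question:

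> ***Are narrow critical windows the only reason that diffusion sampling costs a power of the dimension?***

### 1.1 Contributions

We show that they are. Definition 2 introduces a quantity $\mathcal W(h)$. Roughly, it is the expected number of times that some binary feature of the sample loses over half of its posterior variance while the signal-to-noise ratio (SNR) grows by a factor $1+h$.

**Theorem 1** (Informal, see Theorems 3 and 6 and Corollary 4). *For any target with a finite second moment, $\widetilde O(1/h)$ evaluations suffice to sample the early-stopped target with squared Hellinger error $\widetilde O(\varepsilon^2+\varepsilon_{\rm sc}^2+\mathcal W(h))$. Consequently, if $\varepsilon_{\rm sc}\le\varepsilon$ and $p>1$, then*
$$\widetilde O\bigl(1+(\Lambda_p^p/\varepsilon^2)^{1/(p-1)}\bigr)$$
*evaluations give Hellinger error $\widetilde O(\varepsilon)$. The power $\Lambda_p^{p/(p-1)}$ cannot be improved. With $\Lambda_1=\operatorname{polylog}(d)$, nearly $d$ evaluations can be necessary.*

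Neither the true score nor its estimate needs to be Lipschitz, and the score error is amplified only by logarithms. Under the hypotheses of Zhang et al., the count $\widetilde O(L\sqrt d/\varepsilon)$ becomes $\widetilde O(L)$ (Corollary 5).

**On the moment condition.** Earlier relaxations of smoothness allow the Hessian to be large with probability $1/\operatorname{poly}(d)$. Deriving such a hypothesis from a fixed moment costs a power of $d$ in the Lipschitz constant. Theorem 1 therefore does not follow from a bound in terms of that constant, even a dimension-free one.

**Scope.** Our sampler approximates the DDPM transition kernels, but each transition runs an inner ODE solver. It is not the randomized midpoint scheme. The logarithmic factors are large, and we make no practical claim. For worst-case targets with very accurate scores, the $\widetilde O(\sqrt d)$ bound above remains better than ours.

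### 1.2 Comparison to prior work

**Complexity bounds.** The table omits logarithms and takes the second moment to be $O(d)$. The bounds of Chen et al. (2026a,b) also have versions with an intrinsic dimension.

| Work | Regularity | Evaluations |
|---|---|---|
| Zhang et al. (2025) | $L$-Lipschitz estimate | $L\sqrt d/\varepsilon$ |
| Jiao et al. (2025) | Hessian at most $L$ with high probability | $\min\{L\sqrt d,d\}/\varepsilon$ |
| Jiao and Li (2024) | locally $L$-Lipschitz score | $\min\{d,L^{1/3}d^{2/3},Ld^{1/3}\}/\varepsilon^{2/3}$ |
| Chen et al. (2026a) | Hessian at most $L$ with high probability | $\sqrt{dL}$ |
| Chen et al. (2026b) | none | $\sqrt d+d\varepsilon_{\rm sc}^2/\varepsilon^2$ |
| This paper | $p$-th moment, any $p>1$ | $1+(\Lambda_p^p/\varepsilon^2)^{1/(p-1)}$ |
| This paper | $L$-Lipschitz estimate, or Hessian at most $L$ with high probability | $L$ |

Chen et al. (2026a,b) also work with the Frobenius norm of the posterior covariance, which has order $\sqrt d$ already for a Gaussian. Gatmiry et al. (2026) obtain $\widetilde O(R^2/\sigma^2)$ for data of radius $R$ smoothed at scale $\sigma$.

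**Polynomial approximation of flows.** Gatmiry et al. (2026) approximate the probability flow by polynomials in time, and Chen et al. (2026b) extrapolate it piecewise. For well-conditioned log-concave measures, OpenAI (2026) uses the regularity of this flow to sample with $d^{o(1)}$ gradients, and arXiv:2612.27425 studies polynomial approximation of their scores. Our estimates need only a Poincaré inequality. Our way of querying the score is a Gaussian form of random self-reduction (Beaver and Feigenbaum, 1990). Wang and Zhang (2026) likewise fit polynomials along Gaussian curves that preserve the marginals.

**Localization.** Our bound on $\mathcal W$ by covariances uses the conservation of variance of Chen and Eldan (2022). Huang et al. (2024) used this principle to derive weak Poincaré inequalities from covariance bounds that sometimes fail. We pass to a true Poincaré inequality by the trimming argument familiar from expander graphs.

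**Lower bounds.** The hard instance in Theorem 6 is a Gaussian version of those of Chen et al. (2026b) and Wang and Zhang (2026), which build on Xun and Price (2026). The new part is the estimate of $\Lambda_p$ for this instance.

## 2 Preliminaries

**Notation.** The standard Gaussian measure is $\gamma$, the Euclidean norm is $|\cdot|$, and $\|\cdot\|_q$ is the $L^q$ norm, with $\|\cdot\|=\|\cdot\|_2$. We use $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathsf{TV}^2\le\mathsf H^2\le\min\{2\mathsf{TV},\mathsf{KL}\}$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ hides powers of the logarithm $K$ defined below.

**Denoising diffusions.** Let $X\sim\pi_0$ with $\mathbb E|X|^2\le\mathtt M_2^2$. The Ornstein–Uhlenbeck marginal $\pi_t$ is the law of $e^{-t}X+\sigma_tZ$, where $\sigma_t^2=1-e^{-2t}$. We are given jointly measurable estimates $\mathsf s_t$ of $\nabla\log\pi_t$.

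We index the reverse process by its SNR (see Montanari, 2023). Let $\theta_\lambda=\lambda X+W_\lambda$ for an independent Brownian motion $W$. For $\lambda=\lambda(t)=1/(e^{2t}-1)$ we have $e^{-t}\theta_\lambda/\lambda\sim\pi_t$. Let $\mu_{\lambda,\theta}$ be the law of $X$ given $\theta_\lambda=\theta$, and let $\mathsf D_\lambda(\theta)$ be its mean. The DDPM reverse SDE becomes
$$d\theta_\lambda=\mathsf D_\lambda(\theta_\lambda)\,d\lambda+dB_\lambda. \tag{2.1}$$
By Tweedie's formula, one score evaluation gives the estimate $\hat{\mathsf D}_\lambda(\theta)=e^t(x+\sigma_t^2\mathsf s_t(x))$, where $x=e^{-t}\theta/\lambda$.

For bounded $F$ with $(F,X)$ independent of $W$, the filtering equation reads $d\,\mathbb E[F\mid\theta_u]=\langle\operatorname{Cov}(F,X\mid\theta_u),dB_u\rangle$. It gives
$$\operatorname{Var}(F\mid\theta_\lambda)-\mathbb E[\operatorname{Var}(F\mid\theta_{\lambda'})\mid\theta_\lambda]=\int_\lambda^{\lambda'}\mathbb E\bigl[|\operatorname{Cov}(F,X\mid\theta_u)|^2\bigm|\theta_\lambda\bigr]\,du. \tag{2.2}$$

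**Algorithm.** Fix an accuracy $\varepsilon\in(0,\frac12]$, a stopping time $\delta\in(0,\frac12]$ and a width $h\in(0,1]$. With a large absolute constant $C_0$ and a small one $c_0$, put
$$\lambda_-=\frac{\varepsilon^2}{1+\mathtt M_2^2},\quad\lambda_+=\lambda(\delta),\quad\ell=\log\frac{2\lambda_+}{\lambda_-},\quad K=\Bigl\lceil C_0\log\frac{d+\mathtt M_2}{h\delta\varepsilon}\Bigr\rceil,$$
$$r_*=\frac{c_0}K,\quad r_\circ=\frac{r_*}2,\quad h'=\frac{hr_\circ^2}{2+r_\circ^2},\quad b_j=\frac{2\pi j}{4K+1}.$$
Thus $\ell\le K$ and $d\le e^K$.

Consider a state $(\lambda,\theta)$ and set $\Delta=h\lambda$. Let $\xi=\sqrt\Delta X+Z'$ with $X\sim\mu_{\lambda,\theta}$, and let $Y_r=Z+r\xi$. Here $Z,Z'$ are independent standard Gaussians. For $r\in\mathbb R$ define
$$\hat m_r(y)=\frac1{1+r^2}\Bigl[ry+\sqrt\Delta\,\hat{\mathsf D}_{c_r\lambda}\Bigl(\theta+\frac{r\sqrt\Delta}{1+r^2}\,y\Bigr)\Bigr],\qquad c_r=1+\frac{hr^2}{1+r^2}. \tag{2.3}$$
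At $y=Y_r$, the argument of $\hat{\mathsf D}$ has the law of $\theta_{c_r\lambda}$ given $\theta_\lambda=\theta$. With $\mathsf D$ in place of $\hat{\mathsf D}$, the formula equals $\mathbb E[\xi\mid Y_r=y]$. This follows from $\mathbb E[Z'\mid X,Y_r]=r(Y_r-r\sqrt\Delta X)/(1+r^2)$.

> **Algorithm 1: transition from $(\lambda,\theta)$ to SNR $(1+h')\lambda$.**
>
> **1. Draw the grid.** Sample $\tau\sim\mathsf{Unif}[\frac12,1]$ and $y_0\sim\gamma$. Put $a_i=\tau r_*(1+K^{-2})^{i-K^3}$ and $\hat y^0(\cdot)\equiv y_0$.
>
> **2. Extend the trajectory.** For $i=0,\dots,K^3-1$, draw a fresh $G_i\sim\gamma$. At each Chebyshev node $r=a_i\cos^2\frac{(2l-1)\pi}{4K}$, $1\le l\le K$, compute
> $$\hat v_r=-\sum_{j=1}^{4K}\cos(2Kb_j)\,\hat m_{r\cos b_j}\bigl(\hat y^i(r)\cos b_j+G_i\sin b_j\bigr).$$
> Let $\hat{\mathsf p}$ be the polynomial of degree less than $K$ through these values. Set $\hat y^{i+1}(r)=y_0+\int_0^r\hat{\mathsf p}$.
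>
> **3. Update.** Draw $G\sim\gamma$ and return $\theta+\frac{r_\circ\sqrt\Delta}{2+r_\circ^2}\bigl(\hat y^{K^3}(r_\circ)+G\bigr)$.

The full sampler draws $U\sim\mathsf{Unif}[0,1)$ and uses the levels $\lambda_k=\lambda_-(1+h')^{k+U}$. It starts from $\mathcal N(0,\lambda_0I_d)$ and applies Algorithm 1 until it reaches a level $\lambda_n\ge\lambda_+$, with state $\theta$. It then draws from the Brownian bridge kernel $\mathcal N(\lambda_+\theta/\lambda_n,\lambda_+(1-\lambda_+/\lambda_n)I_d)$ and multiplies by $e^{-\delta}/\lambda_+$. Call the output law $\hat\pi$.

## 3 Results

The main theorem uses only the two standard hypotheses.

**Assumption 1** (Integrated $L^2$ accuracy). $\int_{\lambda_-}^{2\lambda_+}\mathbb E|\hat{\mathsf D}_\lambda(\theta_\lambda)-\mathsf D_\lambda(\theta_\lambda)|^2\,d\lambda\le\varepsilon_{\rm sc}^2$.

**Assumption 2** (Second moment). $\mathbb E|X|^2\le\mathtt M_2^2<\infty$.

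The integrand in Assumption 1 equals $\lambda^{-1}\sigma_t^2\,\mathbb E_{\pi_t}|\mathsf s_t-\nabla\log\pi_t|^2$. So the uniform bound $\mathbb E_{\pi_t}|\mathsf s_t-\nabla\log\pi_t|^2\le\varepsilon_{\rm score}^2$ of Zhang et al. allows $\varepsilon_{\rm sc}^2=\ell\varepsilon_{\rm score}^2$.

**Definition 2** (Narrow windows). For $X\sim\mu$ and an independent $Z\sim\gamma$, let
$$\Gamma(\mu,\Delta)=\sup_{A\text{ Borel}}\Bigl\{\tfrac12\operatorname{Var}\mathbf 1_A(X)-\mathbb E\operatorname{Var}\bigl(\mathbf 1_A(X)\mid\sqrt\Delta X+Z\bigr)\Bigr\}\ge0.$$
For the target $\pi_0$, let
$$\mathcal W(h)=\frac1h\int_{\lambda_-}^{\lambda_+}\mathbb E\,\Gamma(\mu_{\lambda,\theta_\lambda},h\lambda)\,\frac{d\lambda}\lambda.$$

The function $\Gamma(\mu_{\lambda,\theta},h\lambda)$ is a supremum of continuous functions of $(\lambda,\theta)$, so it is measurable.

**Theorem 3** (Main result). *Under Assumptions 1 and 2, for every $h\in(0,1]$ the sampler makes $O(K^8/h)$ score evaluations on every run, and*
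$$\mathsf H^2(\pi_\delta,\hat\pi)\lesssim\varepsilon^2+K^{19}\bigl(\varepsilon_{\rm sc}^2+\mathcal W(h)\bigr).$$

To bound $\mathcal W$, define
$$\kappa_\lambda=\lambda\,\|\operatorname{Cov}(X\mid\theta_\lambda)\|_{\rm op},\qquad\Lambda_p^p=\int_{\lambda_-}^{2\lambda_+}\mathbb E\kappa_\lambda^p\,\frac{d\lambda}\lambda.$$
Equivalently, $\kappa_\lambda$ is the top eigenvalue of $I_d+\sigma_t^2\nabla^2\log\pi_t$ at a draw from $\pi_t$.

**Corollary 4** (Any moment beyond the first). *For $N\ge1$, $h=1/(2N)$ and every $p>1$,*
$$\mathcal W(h)\le\frac14\int_{\lambda_-}^{2\lambda_+}\mathbb E(\kappa_\lambda-N)_+\,\frac{d\lambda}\lambda\le\frac{\Lambda_p^p}{4N^{p-1}}.$$
*Hence $O(K^8N)$ evaluations give $\mathsf H^2(\pi_\delta,\hat\pi)\lesssim\varepsilon^2+K^{19}(\varepsilon_{\rm sc}^2+\Lambda_p^p/N^{p-1})$.*

**Corollary 5** (The setting of Zhang et al.). *Suppose that $x\mapsto\mathsf s_t(x)+x$ is $\tilde\beta_0/\sigma_t^2$-Lipschitz. Put $L=1+\tilde\beta_0$ and $h=1/(32L)$. Then $\mathcal W(h)\le48\varepsilon_{\rm sc}^2$, so $O(K^8L)$ evaluations give $\mathsf H^2(\pi_\delta,\hat\pi)\lesssim\varepsilon^2+K^{19}\varepsilon_{\rm sc}^2$.*

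*Suppose also that $\varepsilon_{\rm score}\le\varepsilon$, and take $\delta=\varepsilon^2/(d+\mathtt M_2^2)$. A variant with $O(K^8L)$ evaluations in expectation has an output law $\hat\pi'$ satisfying*
$$\mathsf{KL}(\pi_\delta\,\|\,\hat\pi')\lesssim K^{21}\varepsilon^2,\qquad W_2^2(\pi_\delta,\pi_0)\lesssim\varepsilon^2.$$

The last display is the guarantee of Zhang et al. (2025, Theorem 3), with the explicit intermediate measure $\pi_\delta$ and a larger logarithmic factor.

**Theorem 6** (Sharpness). *Fix $p\ge1$, $\varepsilon\in(0,\frac12]$ and $\delta\in(0,10^{-3}]$. There is $C=C(p,\varepsilon,\delta)$ such that the following holds for $d\ge C$ and $\omega\in[1/d,1]$. For every randomized algorithm making at most $\omega d/200$ score queries, there are a target and an estimate with*
$$\mathtt M_2^2\le10d,\qquad\varepsilon_{\rm sc}^2\le C\omega,\qquad\Lambda_p^p\le Cd^{p-1}\log^2d$$
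*on which its output law is at total variation distance at least $1/4$ from $\pi_\delta$.*

Take $\omega=\log^{-20}d$, so that the score term in Theorem 3 vanishes as $d\to\infty$. For $p>1$, both Corollary 4 and Theorem 6 then give $\Lambda_p^{p/(p-1)}$ up to logarithms. For $p=1$, the lower bound is nearly $d$ although $\Lambda_1\le C\log^2d$.

## 4 Technical overview

The exceptional events that we allow can have probability $1/\operatorname{polylog}(d)$, and on them the score can move by $\sqrt d$. Direct estimates of its high derivatives would therefore lose powers of $d$. We instead compare each transition with a more regular one.

**From wide windows to isoperimetry.** After a set of posterior mass $O(\Gamma)$ is deleted, the next observation $\xi$ satisfies a Poincaré inequality with an absolute constant. The algorithm never finds this set. The change that the deletion makes to the score is treated as extra estimation error. Its truncated second moment is $O(\Gamma)$ on average over time, which is why the grid is randomized.

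**From isoperimetry to polynomials.** The Poincaré inequality lets us integrate by parts in $\xi$. For a function of $Z+r\xi$, a derivative in $\xi$ is $r$ times a derivative in $Z$, and we can integrate by parts again in $Z$. Each round gains a factor $r$ and raises a Hermite degree by one. The estimates are scalar and take place in $L^2$, so no dimension appears. After $K$ rounds, the flow $\dot y_r=\mathbb E[\xi\mid Y_r=y_r]$ is polynomial in $r$ up to relative error $e^{-K}$. The same calculus bounds the Jacobian of its velocity.

**Using an irregular estimate.** Algorithm 1 extrapolates only slightly beyond the part of the trajectory that it already knows. Even so, an $L^2$-accurate estimate could be wrong on the computed curve. We recover the velocity from other points of a random ellipse through the desired point. Each of those points carries fresh noise of size at least $1/(4K+1)$ per coordinate. The $L^2$ guarantee then survives any displacement of norm $O(K^{-3/2})$.

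## 5 Conclusion

The cost of diffusion sampling is bounded, up to logarithms, by the inverse width of the critical windows. Any moment of the curvature beyond the first controls that width. It remains to reduce the logarithmic factors, to determine the best dependence on $\varepsilon$ at fixed $p$, and to find the optimal exponent of $\Lambda_p$ for polynomially accurate scores.

## A Deferred proofs

### A.1 Preliminary lemmas

Part (b) of the first lemma is a known type of chain rule (cf. Foster et al., 2021).

**Lemma 7.** *(a) For probability measures $P,Q,R$ and $0<\vartheta<1$,*
$$\mathsf{KL}(P\,\|\,(1-\vartheta)Q+\vartheta R)\le(9+4\log\tfrac1\vartheta)(\mathsf H^2(P,Q)+2\vartheta)+\mathsf{KL}(P\,\|\,R).$$
*(b) Let two $n$-step Markov chains have the same initial law and kernels $P_k$, $\hat P_k$. Their final laws satisfy $\mathsf H^2\lesssim K\sum_k\mathbb E\,\mathsf H^2(P_k,\hat P_k)+nKe^{-K}$, with expectations over the states of the first chain.*

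**Proof.** (a) Let $f,g,u$ be densities of $P$, the mixture and $R$. Put $\Phi(f,g)=f\log(f/g)-f+g\ge0$. Where $f\le4g$, we have $\Phi(f,g)\le(f-g)^2/g\le9(\sqrt f-\sqrt g)^2$. Elsewhere $f\le4(\sqrt f-\sqrt g)^2$, and $g\ge\vartheta u$ gives $\Phi(f,g)\le f(1+\log\frac1\vartheta)+\Phi(f,u)$. Integrate and use convexity of $\mathsf H^2$.

(b) Replacing each $\hat P_k$ by $(1-e^{-K})\hat P_k+e^{-K}P_k$ moves the second chain by at most $ne^{-K}$ in total variation. Now apply the KL chain rule and (a) with $R=P_k$. ∎

**Lemma 8** (Trimming). *Let $\Gamma=\Gamma(\mu,\Delta)\le1/32$. There is a set $S$ with $\mu(S^c)\le16\Gamma$ such that the law $\nu$ of $\xi=\sqrt\Delta X+Z'$ given $X\in S$ satisfies*
$$\operatorname{Var}_\nu g\le c_P^2\,\mathbb E_\nu|\nabla g|^2,\qquad c_P=64, \tag{A.1}$$
*for all locally Lipschitz $g\in L^2(\nu)$.*

**Proof.** Put $Q(A,B)=\mathbb E[\mathbb P(X\in A\mid\xi)\,\mathbb P(X\in B\mid\xi)]$. By Definition 2,
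$$Q(B,B^c)\ge\tfrac12\mu(B)\mu(B^c)-\Gamma.$$
Consider the sets $B$ with $\mu(B)\le3/4$ and $Q(B,B^c)\le\mu(B)/16$. Each has $\mu(B)\le16\Gamma\le1/2$. The family contains $\emptyset$ and is closed under increasing countable unions. Successively choosing supersets of nearly largest measure therefore gives a member $B$ that is maximal up to null sets. Let $S=B^c$.

If $A\subset S$ and $0<\mu(A)\le\mu(S)/2$, then $Q(A,S\setminus A)\ge\mu(A)/16$. Otherwise $A\cup B$ would belong to the family.

Let $\mu_S=\mu(\cdot\mid S)$. With this prior, consider the reversible chain that draws $\xi$ given $X$ and then a new $X$ given $\xi$. Its stationary flow from $A$ to $S\setminus A$ is
$$\frac1{\mu(S)}\,\mathbb E\,\frac{\mathbb P(X\in A\mid\xi)\,\mathbb P(X\in S\setminus A\mid\xi)}{\mathbb P(X\in S\mid\xi)}\ge\frac{\mu_S(A)}{16}.$$
A reversible chain with conductance at least $k$ has spectral gap at least $k^2/8$ (Lawler and Sokal, 1988). So, under $\mu_S$, the map $f\mapsto\mathbb E[f(X)\mid\xi]$ has squared norm at most $1-2^{-11}$ on mean-zero functions. The same holds for its adjoint $g\mapsto\mathbb E[g(\xi)\mid X]$. Hence $\operatorname{Var}_\nu g\le2^{11}\,\mathbb E\operatorname{Var}(g(\xi)\mid X)$, and the Gaussian Poincaré inequality gives (A.1). ∎

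### A.2 Polynomial approximation under a Poincaré inequality

In this subsection, $\nu$ is any measure with a density that satisfies (A.1). Lipschitz functions then have exponential tails (Bakry et al., 2014, §4.4). In particular, all moments of $\xi\sim\nu$ are finite and $\|\xi-\mathbb E\xi\|_8\lesssim\sqrt d$.

Let $\nu_r$ be the law of $Y_r=Z+r\xi$. Let $m_r(y)$ and $\Sigma_r(y)$ be the mean and covariance of $\xi$ given $Y_r=y$. The field $m$ is smooth in $(r,y)$, and
$$\nabla m_r=r\Sigma_r,\qquad\partial_r\nu_r+\operatorname{div}(m_r\nu_r)=0.$$
A solution of the continuity equation with a locally Lipschitz, integrable velocity is transported by the flow of that velocity, which exists globally from almost every starting point (Ambrosio et al., 2008, Proposition 8.1.8). Thus the solution of $\dot y_r=m_r(y_r)$ with $y_0\sim\gamma$ satisfies $y_r\sim\nu_r$.

We work in $L^2(\nu\otimes\gamma)$, with variables $(\xi,z)$. Let $\Pi_r$ be conditional expectation given $Y_r$, and let $\mathsf E$ integrate out $\xi$. Let $\mathcal P_k$ consist of the polynomials in $z$ of degree at most $k$ with coefficients in $L^2(\nu)$. Write $\nabla_z^*a=\langle z,a\rangle-\operatorname{div}_za$. Hermite expansion gives
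$$\|\nabla_z\phi\|\le\sqrt k\,\|\phi\|\quad(\phi\in\mathcal P_k),\qquad\|\nabla_z^*a\|\le\sqrt k\,\|a\|\quad(a\in\mathcal P_{k-1}^d). \tag{A.2}$$

**Integration by parts.** By (A.1) and the Riesz theorem, there is a linear map $\mathsf S:L^2(\nu)\to L^2(\nu)^d$ of norm at most $c_P$ such that $\operatorname{Cov}_\nu(\phi,g)=\mathbb E_\nu\langle\mathsf S\phi,\nabla g\rangle$ for all $g\in C_b^1$. Apply it in the variable $\xi$ and put $\mathsf B=\nabla_z^*\mathsf S$. Then $\mathsf B:\mathcal P_{k-1}\to\mathcal P_k$ has norm at most $c_P\sqrt k$. For $g\in C_c^\infty$,
$$\mathbb E[(\phi-\mathsf E\phi)\,g(Y_r)]=r\,\mathbb E\langle\mathsf S\phi,\nabla g(Y_r)\rangle=r\,\mathbb E[\mathsf B\phi\cdot g(Y_r)].$$
Therefore $\Pi_r(\phi-\mathsf E\phi)=r\Pi_r\mathsf B\phi$.

**Deconvolution.** The next construction is that of the classical Appell polynomials. On polynomials, the map $\psi\mapsto\mathbb E\psi(\cdot+r\xi)$ equals $\sum_{j\ge0}r^j\,\mathbb E\langle\xi,\nabla\rangle^j/j!$. It is the identity plus operators that lower the degree, so it is invertible. For a polynomial $f(z)$, let $\psi_r$ solve $\mathbb E\psi_r(z+r\xi)=f(z)$. Define
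$$\mathsf U(r)f=\psi_r(z+r\xi)=\sum_{j\ge0}r^j\,\mathsf U_jf.$$
The sum is finite, $\mathsf U_0f=f$, and $\mathsf U_j$ lowers the degree in $z$ by at least $j$.

We have $\mathsf E\mathsf U(r)f=f$ and $\nabla_\xi\mathsf U(r)f=r\mathsf U(r)\nabla f$. Comparing coefficients gives $\mathsf E\mathsf U_jf=0$ and $\nabla_\xi\mathsf U_jf=\mathsf U_{j-1}\nabla f$ for $j\ge1$. By (A.1), (A.2) and induction,
$$\|\mathsf U_jf\|\le(c_P\sqrt k)^j\,\|f\|\qquad(\deg f\le k). \tag{A.3}$$

Since $\mathsf U(r)\mathsf E\phi$ is a function of $Y_r$, the two constructions combine to give
$$\Pi_r\phi=\mathsf U(r)\mathsf E\phi+\Pi_r\mathsf R(r)\phi,\qquad\mathsf R(r)=r\mathsf B-\sum_{j\ge1}r^j\,\mathsf U_j\mathsf E. \tag{A.4}$$
All of these operators act on vectors coordinate by coordinate, with the same bounds.

**Lemma 9** (Conditional expectations). *Let $\phi\in\mathcal P_l$, $l+n\le k$ and $x=c_P|r|\sqrt k\le1/2$. Then*
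$$\mathsf Q_n(r)\phi:=\mathsf U(r)\mathsf E\sum_{i<n}\mathsf R(r)^i\phi$$
*is a polynomial in $Y_r$ of degree less than $l+n$, and $\|\Pi_r\phi-\mathsf Q_n(r)\phi\|\le(3x)^n\|\phi\|$. If $l=0$, then for fixed $\xi$ it is a polynomial in $(r,z)$ of total degree less than $2n$.*

**Proof.** The map $\mathsf R(r)$ raises the degree in $z$ by at most one. On $\mathcal P_{k-1}$ its norm is at most $x+x/(1-x)\le3x$. Iterating (A.4) leaves the remainder $\Pi_r\mathsf R(r)^n\phi$. For the last claim, $r\mathsf B$ raises the total degree by at most two, and $r^j\mathsf U_j\mathsf E$ does not raise it. ∎

**Lemma 10** (Trajectories). *There is a polynomial $\mathsf p(r)$ of degree less than $K$, with coefficients depending on $y_0$, such that $\|m_r(y_r)-\mathsf p(r)\|\le e^{-K}\|\xi\|$ for all $r\in[0,r_*]$.*

**Proof.** If $\Pi_r\phi=g(Y_r)$, put $\mathsf T_r\phi=g(y_r)$. Since $y_r\sim\nu_r$, this is a contraction into $L^2(\gamma)$. Let $f=\mathsf E\phi$, with $\psi_r$ as above. Then $\mathsf T_r\mathsf U(r)f=\psi_r(y_r)$, and
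$$\frac d{dr}\psi_r(y_r)=\partial_r\psi_r(y_r)+\langle m_r(y_r),\nabla\psi_r(y_r)\rangle=\mathsf T_r\mathsf U'(r)f.$$
Inserting this in (A.4) gives
$$\mathsf T_r\phi=f(y_0)+r\,\mathsf T_r\mathsf B\phi+\sum_{j\ge1}\Bigl(\int_0^rjs^{j-1}\,\mathsf T_s\mathsf U_jf\,ds-r^j\,\mathsf T_r\mathsf U_jf\Bigr). \tag{A.5}$$

Let $x=c_Pr\sqrt K$. For small $c_0$ we have $4x\le1/e$ on $[0,r_*]$. We claim that for $0\le n\le K$ and $\phi\in\mathcal P_{K-n}$, some polynomial in $r$ of degree less than $n$ approximates $\mathsf T_r\phi$ within $(4x)^n\|\phi\|$ at every $r\in[0,r_*]$.

For $n=0$, use the zero polynomial. For $n\ge1$, apply the claim of order $n-1$ to $\mathsf B\phi$, and the claim of order $(n-j)_+$ to $\mathsf U_jf$. Substitution in (A.5) produces a polynomial of degree less than $n$. By (A.3), the error is at most $\|\phi\|$ times
$$x(4x)^{n-1}+2\sum_{j\ge1}x^j(4x)^{(n-j)_+}\le(4x)^n\Bigl(\frac14+\frac23\Bigr).$$
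This proves the claim. Take $n=K$ and let $\phi$ range over the coordinates of $\xi$. ∎

**Lemma 11** (Self-correction). *For $r\in[0,r_*]$ and independent $Y\sim\nu_r$, $G\sim\gamma$, we have $Y\cos b+G\sin b\sim\nu_{r\cos b}$ and*
$$\Bigl\|m_r(Y)+\sum_{j=1}^{4K}\cos(2Kb_j)\,m_{r\cos b_j}(Y\cos b_j+G\sin b_j)\Bigr\|\le5Ke^{-K}\|\xi\|.$$

**Proof.** Take $Y=Z+r\xi$ and $Z_b=Z\cos b+G\sin b$. Then $Y\cos b+G\sin b=Z_b+(r\cos b)\xi$, and $Z_b$ is standard Gaussian and independent of $\xi$.

Let $F(b)$ be $\mathsf Q_K(r\cos b)\xi$ evaluated at $(\xi,Z_b)$. By Lemma 9, $F$ is a trigonometric polynomial of degree less than $2K$. For each $b$, it is within $e^{-K}\|\xi\|$ of $m_{r\cos b}(Y\cos b+G\sin b)$ in $L^2$. No frequency of $F(b)\cos(2Kb)$ is a multiple of $4K+1$. Hence $\sum_{j=0}^{4K}\cos(2Kb_j)F(b_j)=0$, and the triangle inequality finishes the proof. ∎

**Lemma 12** (Covariance). *For $|r|\le r_*$, we have $\bigl\|(\|\Sigma_r(Y_r)\|_{\rm op}-16c_P^2)_+\bigr\|\lesssim e^{-K}$.*

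**Proof.** Let $\chi$ be the projection of $\xi-\mathbb E\xi$ onto the ball of radius $R=e^{3K}$. Put $\mathsf C(y)=\operatorname{Cov}(\chi\mid Y_r=y)$, $n=30K$, $k=2n^2$ and $\Theta=4c_P^2$. For small $c_0$ we have $x=c_P|r|\sqrt k\le1/6$. Let $\mathcal V_l\subset L^2(\nu_r)^d$ be the space of polynomial vector fields of degree at most $l$.

*Step 1: $\mathbb E\langle u,\mathsf Cu\rangle\le\Theta\|u\|^2$ for $u\in\mathcal V_k$.* Let $\phi=\langle\chi,u(Y_r)\rangle$ and $\phi_1=\phi-\mathsf U(r)\mathsf E\phi$. Then $\phi_1\in\mathcal P_k$ and $\mathsf E\phi_1=0$. The operator $\nabla_\xi-r\nabla_z$ annihilates functions of $Y_r$, and $\chi$ is $1$-Lipschitz. So $\|(\nabla_\xi-r\nabla_z)\phi_1\|\le\|u\|$. By (A.1) and (A.2),
$$\|\phi_1\|\le c_P\|\nabla_\xi\phi_1\|\le c_P\|u\|+x\|\phi_1\|.$$
Hence $\mathbb E\langle u,\mathsf Cu\rangle=\|\phi-\Pi_r\phi\|^2\le\|\phi_1\|^2\le\Theta\|u\|^2$.

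*Step 2: if $u\in\mathcal V_l$ and $l+2n\le k$, then $\mathsf Cu$ is within $\omega\|u\|$ of $\mathcal V_{l+2n}$, where $\omega=3R^22^{-n}$.* With $\phi$ as before, $(\mathsf Cu)(Y_r)=\Pi_r[\chi(\phi-\Pi_r\phi)]$. Replace the inner $\Pi_r$ by $\mathsf Q_n(r)$, and then the outer one. By Lemma 9, the two errors are at most $2^{-n}R^2\|u\|$ and $2\cdot2^{-n}R^2\|u\|$.

*Step 3: power iteration.* Let $u_0$ be a constant coordinate vector. For $i<n$, let $u_{i+1}$ be the orthogonal projection of $\mathsf Cu_i$ onto $\mathcal V_{2n(i+1)}$. Step 1 and Cauchy–Schwarz give
$$\|u_{i+1}\|^2=\mathbb E\langle u_{i+1},\mathsf Cu_i\rangle\le\Theta\|u_{i+1}\|\|u_i\|,$$
so $\|u_i\|\le\Theta^i$. Let $\mathsf F(y)$ be the spectral projector of $\mathsf C(y)$ for eigenvalues above $2\Theta$. By Step 2,
$$2\Theta\|\mathsf Fu_i\|\le\|\mathsf F\mathsf Cu_i\|\le\|\mathsf Fu_{i+1}\|+\omega\Theta^i.$$
Dividing by $(2\Theta)^{i+1}$ and summing gives $\|\mathsf Fu_0\|\le2^{-n}+\omega\le2\omega$. Summing squares over the $d$ choices of $u_0$ yields
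$$\mathbb P(\|\mathsf C\|_{\rm op}>2\Theta)\le\mathbb E\operatorname{tr}\mathsf F\le4d\omega^2.$$

Finally, $\|\mathsf C\|_{\rm op}\le R^2$ and $\|\Sigma_r\|_{\rm op}\le2\|\mathsf C\|_{\rm op}+2R^{-2}\,\mathbb E[|\xi-\mathbb E\xi|^4\mid Y_r]$. The norm in the statement is thus $O(R^2\sqrt d\,\omega+d^2/R^2)$. This is $O(e^{-K})$ because $d\le e^K$. ∎

### A.3 Local error analysis

Algorithm 1 makes $4K^5$ evaluations, each with a parameter $s=r\cos b_j$. For a function $F(s)$, let $\overline F$ denote its average over these parameters and over $\tau$. Each $|s|$ is uniform on an interval $[a/2,a]$, where $a\in(0,r_*]$ depends only on $K$ and the indices.

**Lemma 13** (Flow solver). *Let $\nu$ be as in §A.2. Run steps 1 and 2 of Algorithm 1 with any measurable field $\hat m$, and put*
$$\eta(s)=\mathbb E\bigl[1\wedge s^2|\hat m_s(Y_s)-m_s(Y_s)|^2\bigr],\qquad\zeta=e^{-K}(1+\|\xi\|^2).$$
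*Then $\mathbb E[1\wedge|\hat y^{K^3}(r_\circ)-y_{r_\circ}|^2]\lesssim K^{16}(\overline\eta+\zeta)$.*

**Proof.** Condition on $\tau$. Let $J=4K+1$, $\rho=1/(J\sqrt K)$ and $\mathsf d_i=\sup_{0\le r\le a_i}|\hat y^i(r)-y_r|$. Since $a_0\le2^{-K}$, we have $\|\mathsf d_0\|^2\le\zeta$.

*The nodes.* Because $J$ is odd, $|\sin b_j|$ and $|\cos b_j|$ are at least $1/J$ for $1\le j\le4K$. Every node of stage $i$ is at least $a_i/(4K^2)$. Therefore $a_{i+1}\le40K^3|s|$ for each parameter $s$ of that stage.

In the variable $x=2r/a_i-1$, the Lagrange polynomial of a node $x_l$ is $K^{-1}(1+2\sum_{k=1}^{K-1}T_k(x_l)T_k(x))$, where $T_k$ are the Chebyshev polynomials. For $r\in[0,a_{i+1}]$ we have $-1\le x\le\cosh(2/K)$, so $|T_k(x)|\le\cosh2<4$. Each Lagrange polynomial is thus bounded by $8$ on $[0,a_{i+1}]$.

*The recursion.* Let $\beta_r=|m_r(y_r)-\mathsf p(r)|$, with $\mathsf p$ from Lemma 10. Interpolation reproduces $\mathsf p$, so
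$$\mathsf d_{i+1}\le8a_{i+1}\sum_{\text{nodes }r}\bigl(|\hat v_r-m_r(y_r)|+\beta_r\bigr)+\int_0^{r_*}\beta_r\,dr.$$
For a node $r$ and an index $j$, with $s=r\cos b_j$, set
$$\mathsf q(u)=\bigl(y_r+u(\hat y^i(r)-y_r)\bigr)\cos b_j+G_i\sin b_j,$$
$$O_{r,j}=|s|\,|\hat m_s(\mathsf q(1))-m_s(\mathsf q(1))|,\qquad V_{r,j}=\int_0^1\bigl(\|\Sigma_s(\mathsf q(u))\|_{\rm op}-16c_P^2\bigr)_+du.$$
On $\{\mathsf d_i\le\rho\}$, the identity $\nabla m_s=s\Sigma_s$ gives
$$|m_s(\mathsf q(1))-m_s(\mathsf q(0))|\le16c_P^2r_*\mathsf d_i+V_{r,j}.$$
Let $S_r$ be the length of the vector in Lemma 11 at $(Y,G)=(y_r,G_i)$. The total coefficient of $\mathsf d_i$ in the recursion is at most $8r_*\cdot4K^2\cdot16c_P^2r_*$, which is at most $1/2$ for small $c_0$. Hence, on $\{\mathsf d_i\le\rho\}$,
$$\mathsf d_{i+1}\le\tfrac12\mathsf d_i+N_i,\qquad N_i=\sum_{r,j}(320K^3O_{r,j}+8V_{r,j})+8\sum_r(S_r+\beta_r)+\int_0^{r_*}\beta_r\,dr. \tag{A.6}$$

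*Change of measure.* Condition on $y_0,G_0,\dots,G_{i-1}$ and suppose $\mathsf d_i\le\rho$. Then $\mathsf q(u)$ and $\mathsf q(0)$ are Gaussian with covariance $\sin^2(b_j)I_d$, and their means differ by at most $|\sin b_j|/\sqrt K$. Their likelihood ratio has $L^K$ norm at most $e^{1/2}$. Without this conditioning, $\mathsf q(0)\sim\nu_s$. Hölder's inequality therefore gives, for $f\ge0$,
$$\mathbb E[\mathbf 1_{\{\mathsf d_i\le\rho\}}f(\mathsf q(u))]\le2\|f(Y_s)\|_{K/(K-1)}.$$
For $f\le1$, the right side is at most $2(\mathbb Ef)^{1-1/K}\le2e(\mathbb Ef+e^{-K})$. Together with Lemma 12, this yields
$$\mathbb E[\mathbf 1_{\{\mathsf d_i\le\rho\}}(1\wedge O_{r,j}^2)]\lesssim\eta(s)+e^{-K},\qquad\mathbb E[\mathbf 1_{\{\mathsf d_i\le\rho\}}V_{r,j}]\lesssim e^{-K}.$$
We also have $1\wedge V_{r,j}^2\le V_{r,j}$. The remaining terms of $N_i$ have second moments $O(\zeta)$ by Lemmas 10 and 11. Since $N_i$ has $O(K^2)$ terms,
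$$\mathbb E[\mathbf 1_{\{\mathsf d_i\le\rho\}}(1\wedge N_i^2)]\lesssim K^8\sum_{r,j}(\eta(s)+\zeta).$$

*Conclusion.* Let $N_*=\max\{\mathsf d_0,\max_i\mathbf 1_{\{\mathsf d_i\le\rho\}}N_i\}$. Summing over stages and averaging over $\tau$ gives $\mathbb E[1\wedge N_*^2]\lesssim K^{13}(\overline\eta+\zeta)$. If $N_*\le\rho/2$, induction in (A.6) shows that $\mathsf d_i\le2N_*$ for all $i$. In every case, then,
$$1\wedge\mathsf d_{K^3}^2\le4\rho^{-2}(1\wedge N_*^2).$$
The result follows from $\rho^{-2}\le25K^3$ and $r_\circ\le a_{K^3}$. ∎

**Lemma 14** (One transition). *Let $P$ be the law of $\theta_{(1+h')\lambda}$ given $\theta_\lambda=\theta$, and let $\hat P$ be the output law of Algorithm 1. Put*
$$\mathrm{err}(s)=\Delta\,\mathbb E\bigl[|(\hat{\mathsf D}_{c_s\lambda}-\mathsf D_{c_s\lambda})(\theta_{c_s\lambda})|^2\bigm|\theta_\lambda=\theta\bigr].$$
*Then*
$$\mathsf H^2(P,\hat P)\lesssim K^{16}\Bigl(\Gamma(\mu_{\lambda,\theta},\Delta)+\overline{\mathrm{err}}+e^{-K}\bigl(d+\Delta\,\mathbb E[|X|^2\mid\theta_\lambda=\theta]\bigr)\Bigr).$$

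**Proof.** Since $\mathsf H^2\le2$, we may assume $\Gamma\le1/32$. Take $S$ and $\nu$ from Lemma 8, and let $\alpha=\mu_{\lambda,\theta}(S^c)\le16\Gamma$. A star marks the corresponding objects before conditioning on $X\in S$. We have $\nu\le2\nu^\star$, $\nu_s\le2\nu_s^\star$ and $\mathsf H^2(\nu,\nu^\star)\le2\alpha$.

We first bound $\overline\eta$. By (2.3), $\mathbb E_{\nu_s}|\hat m_s-m_s^\star|^2\le2\,\mathrm{err}(s)$. To compare $m^\star$ with $m$, let $w=\mathbb P^\star(X\notin S\mid Y_s)$. Then
$$\operatorname{Cov}^\star(\mathbf 1_S(X),\xi\mid Y_s)=(1-w)(m_s-m_s^\star)(Y_s).$$
Its second moment depends on $s$ only through $s^2$; call it $\mathcal J(s^2)$. Identity (2.2), applied to the signal $\xi$, gives $\int_0^\infty\mathcal J(u)\,du\le\alpha$. Since $\mathbb P^\star(w>1/2)\le2\alpha$,
$$\mathbb E_{\nu_s}[1\wedge s^2|m_s-m_s^\star|^2]\le4\alpha+8s^2\mathcal J(s^2).$$
Moreover,
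$$\frac2a\int_{a/2}^as^2\mathcal J(s^2)\,ds\le\int_0^\infty2s\,\mathcal J(s^2)\,ds\le\alpha.$$
Thus $\overline\eta\lesssim\alpha+\overline{\mathrm{err}}$.

Two Gaussians with identity covariance and means $y,y'$ satisfy $\mathsf H^2\le2(1\wedge|y-y'|^2)$. By joint convexity and Lemma 13, the laws of $\hat y^{K^3}(r_\circ)+G$ and $y_{r_\circ}+G$ therefore satisfy $\mathsf H^2\lesssim K^{16}(\overline\eta+\zeta)$. The second is the law of $r_\circ\xi+\sqrt2Z$ with $\xi\sim\nu$. Replacing $\nu$ by $\nu^\star$ costs $O(\alpha)$ and gives the law of $r_\circ\sqrt\Delta X+\sqrt{2+r_\circ^2}\,Z$. The affine map in step 3 sends this to $\theta+h'\lambda X+\sqrt{h'\lambda}\,Z$, which has law $P$. ∎

### A.4 Summing the local errors

**Proof of Theorem 3.** Since $h'\asymp h/K^2$, the number of transitions is $n\le1+\ell/\log(1+h')\lesssim K^3/h$. Each uses $4K^5$ evaluations.

By convexity of KL, the initialization error is at most $\lambda_0\mathtt M_2^2/2\le\varepsilon^2$. The final bridge step and rescaling send the law of $\theta_{\lambda_n}$ exactly to $\pi_\delta$. Condition on $U$, apply Lemmas 7(b) and 14, and then average over $U$ using convexity of $\mathsf H^2$. For every $F\ge0$,
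$$\mathbb E_U\sum_{k<n}F(\lambda_k)=\frac1{\log(1+h')}\int_{\lambda_-}^{\lambda_+}F(\lambda)\frac{d\lambda}\lambda\lesssim\frac{K^2}h\int_{\lambda_-}^{\lambda_+}F(\lambda)\frac{d\lambda}\lambda.$$
The $\Gamma$ terms thus sum to $O(K^2\mathcal W(h))$. The factors $c_s\in[1,2]$ do not depend on $\lambda$, and $\Delta=h\lambda$. By Assumption 1, the $\overline{\mathrm{err}}$ terms sum to $O(K^2\varepsilon_{\rm sc}^2)$. Altogether,
$$\mathsf H^2(\pi_\delta,\hat\pi)\lesssim\varepsilon^2+K^{19}(\mathcal W(h)+\varepsilon_{\rm sc}^2)+K^{20}h^{-1}e^{-K}(d+\lambda_+\mathtt M_2^2).$$
The last term is $O(\varepsilon^2)$ when $C_0$ is large. ∎

## B Examples with few narrow windows

We will use the bound $\kappa_\lambda\le\mathbb E[|W_\lambda|^2/\lambda\mid\theta_\lambda]$. The moments of the chi-squared distribution then give
$$\|\kappa_\lambda\|_q\le d+2q\quad\text{for integers }q\ge1. \tag{B.1}$$

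- **High-probability smoothness.** Suppose that $L\ge1$ and $\mathbb P(\kappa_\lambda>L)\le\varepsilon^4/d^2$ for all $\lambda$. Corollary 4, (B.1) and Cauchy–Schwarz give $\mathcal W(1/(2L))\lesssim\ell\varepsilon^2$.
- **Independent blocks.** Suppose that, in some unknown orthonormal basis, $\pi_0$ is a product of arbitrary measures of dimension at most $k$. The posterior covariance is block diagonal, so $\|\kappa_\lambda\|_q\le d^{1/q}(k+2q)$. Corollary 4 with $p=q\asymp\log(d\ell/\varepsilon)$ shows that $\widetilde O(k)$ evaluations suffice. This covers the two-point measure that Zhang et al. give as a failure of their smoothness assumption.
- **Arbitrary contamination.** Let $\pi_0=(1-\alpha)\pi'+\alpha\pi''$, with $\pi'$ log-concave and $\pi''$ any measure with a finite second moment. Then $\mathcal W(1/16)\le192\,\alpha\ell$, as proved below.

### B.1 Proofs

**Proof of Corollary 4.** Condition on $\theta_\lambda$ and fix a set $A$. The process $V_u=\operatorname{Var}(\mathbf 1_A(X)\mid\theta_u)$ is a supermartingale bounded by $1/4$. By Cauchy–Schwarz,
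$$|\operatorname{Cov}(\mathbf 1_A(X),X\mid\theta_u)|^2\le\frac{V_u\kappa_u}u\le\frac{NV_u+\frac14(\kappa_u-N)_+}u.$$
Insert this in (2.2) and use $N\log(1+h)\le1/2$. The result is
$$\tfrac12V_\lambda-\mathbb E[V_{(1+h)\lambda}\mid\theta_\lambda]\le\frac14\int_\lambda^{(1+h)\lambda}\mathbb E[(\kappa_u-N)_+\mid\theta_\lambda]\,\frac{du}u.$$
The right side does not depend on $A$, so it bounds $\Gamma(\mu_{\lambda,\theta_\lambda},h\lambda)$. Fubini's theorem and $\log(1+h)\le h$ give the first inequality. The second follows from $(\kappa-N)_+\le\kappa^p/N^{p-1}$. ∎

**Lemma 15.** *Let $X\sim\mu$, and let $Q$ be the law of $V=4\sqrt\Delta X+Z$. If $\tilde Q$ satisfies $\operatorname{Var}_{\tilde Q}g\le3\,\mathbb E_{\tilde Q}|\nabla g|^2$ for all smooth $g$, then $\Gamma(\mu,\Delta)\le6\,\mathsf H^2(Q,\tilde Q)$.*

**Proof.** Realize the observation in Definition 2 as $\xi=V/4+\sqrt{15/16}\,Z'$. For bounded $g$, Gaussian integration by parts gives
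$$|\nabla_V\mathbb E[g(\xi)\mid V]|^2\le\tfrac1{15}\operatorname{Var}(g(\xi)\mid V).$$
When $V\sim\tilde Q$, it follows that $\operatorname{Var}\mathbb E[g(\xi)\mid V]\le\frac15\operatorname{Var}g(\xi)$. Passing to the adjoint gives $\mathbb E_{\tilde Q}\operatorname{Var}(f(V)\mid\xi)\ge\frac45\operatorname{Var}_{\tilde Q}f$.

Take $f(V)=\mathbb P(X\in A\mid V)$, and write $\mathsf H=\mathsf H(Q,\tilde Q)$. The $L^2$ norm of a function of $(V,\xi)$ bounded by one changes by at most $\mathsf H$ when $Q$ is replaced by $\tilde Q$. Both variances are minima of squared norms of such functions. Hence
$$\sqrt{\operatorname{Var}_Qf}\le\sqrt{5/4}\,\Bigl(\sqrt{\mathbb E_Q\operatorname{Var}(f\mid\xi)}+\mathsf H\Bigr)+\mathsf H.$$
Using $(a+b)^2\le\frac85a^2+\frac83b^2$, we obtain $\operatorname{Var}_Qf\le2\,\mathbb E_Q\operatorname{Var}(f\mid\xi)+12\mathsf H^2$. Replacing $f(V)$ by $\mathbf 1_A(X)$ adds the same quantity $\mathbb E\operatorname{Var}(\mathbf 1_A(X)\mid V)\ge0$ to both variances, which preserves the inequality. ∎

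**The contamination bound.** The posterior is $(1-w)\mu'+w\mu''$, where $\mathbb Ew=\alpha$ and $\mu'$ is $\lambda$-strongly log-concave. Take $\Delta=\lambda/16$, and let $\tilde Q$ be the law of $\sqrt\lambda X+Z$ for $X\sim\mu'$. Its Poincaré constant is at most $2$, and $\mathsf H^2(Q,\tilde Q)\le2w$. Lemma 15 gives $\mathbb E\Gamma\le12\alpha$. ∎

**Proof of Corollary 5.** The map $\hat{\mathsf D}_u$ is $L/u$-Lipschitz. Starting from $(\lambda,\theta)$, run (2.1) with drift $\hat{\mathsf D}$ for a time $16\Delta=\lambda/(2L)$. Let $\tilde Q$ be the law of the increment divided by $4\sqrt\Delta$. By Grönwall's inequality, this is an $e^{1/2}$-Lipschitz function of the Brownian path in the Cameron–Martin norm. So $\tilde Q$ has Poincaré constant at most $e<3$.

The same increment of the true process has law $Q$. Lemma 15 and Girsanov's bound give
$$\mathbb E\,\Gamma(\mu_{\lambda,\theta_\lambda},h\lambda)\le3\int_\lambda^{(1+16h)\lambda}\mathbb E|\hat{\mathsf D}_u(\theta_u)-\mathsf D_u(\theta_u)|^2\,du.$$
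By Fubini's theorem, $\mathcal W(h)\le48\varepsilon_{\rm sc}^2$.

For the KL statement, consider the Euler scheme for (2.1) with drift $\hat{\mathsf D}$, started from $\mathcal N(0,\lambda_-I_d)$. Use a geometric grid $(u_k)$ from $\lambda_-$ to $\lambda_+$ with ratio $1+g$, where $g\asymp\varepsilon^2/(1+\lambda_+\mathtt M_2^2)$. It has at most $e^K$ steps. Let $R$ be the law of its rescaled output. The process $\mathsf D_u(\theta_u)$ is a martingale with second moment at most $\mathtt M_2^2$. Girsanov's bound therefore gives
$$\mathsf{KL}(\pi_\delta\,\|\,R)\le\varepsilon^2+\sum_k\Bigl(g\varepsilon_{\rm score}^2+gu_k\,\mathbb E|\mathsf D_{u_{k+1}}(\theta_{u_{k+1}})-\mathsf D_{u_k}(\theta_{u_k})|^2\Bigr)\lesssim\ell\varepsilon^2.$$
The variant runs this scheme with probability $e^{-K}$ and our sampler otherwise. This adds at most one evaluation in expectation. Lemma 7(a), with $\mathsf H^2(\pi_\delta,\hat\pi)\lesssim K^{20}\varepsilon^2$, gives the KL bound. Finally, $W_2^2(\pi_\delta,\pi_0)\le\delta^2\mathtt M_2^2+2\delta d\lesssim\varepsilon^2$. ∎

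## C Proof of the lower bound

**The instance.** For each $j\in\{d+1,\dots,2d\}$, draw $2^j$ independent codewords from $\gamma$ and give each the weight $2^{-j}/d$. List all codewords as $x_i$, with weights $a_i$, and set
$$\pi_0=\tfrac12\gamma+\tfrac12\sum_ia_i\delta_{x_i}.$$
Its second moment has expectation $d$ over the code. We define $\lambda_-$ using $\mathtt M_2^2=10d$.

Call the target $\gamma$ the null model. At $(\lambda,\theta)$, its posterior is $\bar\mu=\mathcal N(\bar m,I_d/(1+\lambda))$, where $\bar m=\theta/(1+\lambda)$. Put
$$\mathcal L=\frac{d\bar\mu}{d\gamma},\quad v(x)=\sqrt{1+\lambda}\,(x-\bar m),\quad w_i=a_i\mathcal L(x_i),\quad v_i=v(x_i),\quad\mathsf Z=1+\sum_iw_i.$$
Under $\pi_0$, the posterior is $(\bar\mu+\sum_iw_i\delta_{x_i})/\mathsf Z$. The law of $\theta_\lambda$ has density $\mathsf Z/2$ relative to its null law.

Write $u_j(x)=2^{-j}\mathcal L(x)/d$. For fixed $(\lambda,\theta)$, averaging over the code gives
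$$\mathbb E\sum_iw_iF(w_i,v_i)=\frac1d\sum_j\mathbb E_{x\sim\bar\mu}F(u_j(x),v(x)). \tag{C.1}$$
Under $\bar\mu$, the vector $v$ is standard Gaussian. The $u_j$ form a geometric progression. Hence, for $f\ge0$ and $b>0$,
$$\mathbb E\sum_{w_i>b}f(v_i)\le\frac2{bd}\,\mathbb E_\gamma f,\qquad\mathbb E\sum_{w_i\le b}w_i^2f(v_i)\le\frac{2b}d\,\mathbb E_\gamma f. \tag{C.2}$$

**Curvature.** For every $z\in\mathbb R^d$,
$$\mathsf Z(1+\lambda)\operatorname{Cov}(X\mid\theta_\lambda=\theta)\preceq I_d+zz^\top+\sum_iw_i(v_i-z)(v_i-z)^\top.$$
If some $w_{i'}>1$, take $z=v_{i'}$. The operator norm of the right side is then at most
$$1+|v_{i'}|^2+2\sum_{i\ne i'}w_i(|v_i|^2+|v_{i'}|^2).$$
Sum this over all $i'$ with $w_{i'}>1$. We have $\mathbb E\sum_iw_i=1$ and $\mathbb E\sum_iw_i|v_i|^2=d$. By independence and (C.2), the sum has expectation at most $12$.

Otherwise take $z=0$. By (C.1), the terms with $1/d<w_i\le1$ have expected trace at most $1+\log_2d$. The sum of the terms with $w_i\le1/d$ has mean $\preceq I_d$. By (C.2), its variance in Frobenius norm is at most $2d^{-2}\,\mathbb E_\gamma|v|^4\le6$.

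Averaging over the null law of $\theta$ shows that $\mathbb E\kappa_\lambda\lesssim\log d$, where the expectation includes the code. Also $\|\kappa_\lambda\|_d\le3d$ by (B.1). For $d>p$, Hölder's inequality gives
$$\mathbb E\kappa_\lambda^p\le(\mathbb E\kappa_\lambda)^{\frac{d-p}{d-1}}(3d)^{\frac{d(p-1)}{d-1}}\le C_p\,d^{p-1}\log d.$$
Since $\ell\le C\log d$, we get $\mathbb E\Lambda_p^p\le Cd^{p-1}\log^2d$.

**The estimate.** Let $\hat{\mathsf D}_\lambda(\theta)=\mathsf D_\lambda(\theta)$ if $\max_iw_i>\omega$, and let it equal $\bar m$ otherwise. Since $\mathsf Z\ge1$, independence and (C.2) give
$$(1+\lambda)\,\mathbb E|\hat{\mathsf D}_\lambda-\mathsf D_\lambda|^2\le\mathbb E_{\rm null}\Bigl|\sum_{w_i\le\omega}w_iv_i\Bigr|^2\le2\omega+\mathbb E_{\rm null}\bigl|\mathbb E_{\bar\mu}[\varphi v]\bigr|^2.$$
Here $\varphi(x)=d^{-1}\#\{j:u_j(x)\le\omega\}$, and $|\mathbb E_{\bar\mu}[\varphi v]|^2\le\operatorname{Var}_{\bar\mu}\varphi$.

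If $\log_2\mathcal L$ changes by $s$, then $\varphi$ changes by at most $(1+|s|)/d$. Up to a constant depending on $\lambda$ and $d$, we have $\log\mathcal L=(|x|^2-|v|^2)/2$. When $\theta$ has its null law and $x\sim\bar\mu$, both $x$ and $v$ are standard Gaussian. So $\operatorname{Var}\log\mathcal L\lesssim d$, and the last term in the display is $O(1/d)$. Integrating over $\lambda\le2\lambda_+$ shows that the integral in Assumption 1 has expectation at most $C\omega$.

**Queries.** Fix the algorithm's randomness and run it on the null answers. Its queries and output are then independent of the code. By (C.2), the probability that any of these queries has $\max_iw_i>\omega$ is at most
$$\frac{\omega d}{200}\cdot\frac2{\omega d}=\frac1{100}.$$
Outside this event, the run with the actual estimate is identical.

Let $A$ be the union of the balls of radius $2\sigma_\delta\sqrt d$ about the points $e^{-\delta}x_i$. Then $\pi_\delta(A)\ge1/2-o(1)$ for every code. A ball of radius $s\sqrt d$ has Gaussian measure at most $(\sqrt e\,s)^d$, and $2e^\delta\sigma_\delta\le0.09$. A fixed point therefore lies in $A$ with probability at most $2^{2d+1}(0.15)^d=o(1)$. For large $d$, the algorithm's output law satisfies $\mathbb E\hat\pi(A)\le1/50$.

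By Markov's inequality, there is a code for which the second moment, $\Lambda_p^p$, the integrated score error and $\hat\pi(A)$ are each at most ten times their expectations. For that code, $\mathsf{TV}(\pi_\delta,\hat\pi)\ge\frac12-\frac15-o(1)\ge\frac14$. This proves Theorem 6. ∎
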